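\documentclass[a4paper,12pt]{article}
\usepackage{mathptmx}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Pl}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Was}{\mathcal W}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\one}{\mathbf 1}
\newcommand{\eqd}{\stackrel{d}{=}}

\title{Markovian Transition Counting Processes in Queues:\\ A Sharp Logarithmic Error Bound for Slow MMPPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asanjarani, Hautphenne and Nazarathy attached to every slow \textit{Markov modulated Poisson process} (MMPP) a \textit{Markovian transition counting process} (MTCP) with the same mean and variance of counts, and proposed it as a substitute in queueing models. We determine the worst-case order of the resulting error in the mean queue length. Consider a stable single-server queue whose i.i.d.\ positive service times have an exponential moment, and let $\ell$ be its mean length under a slow MMPP. The substitution changes the mean by at most $K\log(1+\ell)$, and the distribution by at most $K\sqrt{\ell}$ in Wasserstein distance. The constant $K$ depends on the service-time distribution, but not on the number of phases, their rates or the load. For every such service-time distribution, the order $\log\ell$ is attained as $\ell\to\infty$.

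The upper bounds extend to tandem lines with a single, non-deterministic bottleneck. Slowness cannot be dropped: there are non-slow MMPPs for which every MTCP, of any order, makes a Wasserstein error proportional to $\ell$ at some exponential service rate, with $\ell$ arbitrarily large. The upper bounds come from exact relations between the queues and storage processes that share one fluid input.
\end{abstract}

\section{Introduction}

A model of bursty traffic is usually judged by the congestion it predicts. The standard model is the Markov modulated Poisson process (MMPP) \cite{FM}, in which the phase of a background Markov chain sets the event rate. A competing model, the Markovian transition counting process (MTCP), counts the jumps of the chain itself. Its inter-event times are conditionally independent exponential variables, a structure that is convenient for estimation and is exploited by fitting methods such as \cite{CZS}. One would like to know what is lost when the second model replaces the first at the input of a queue.

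Nazarathy and Weiss \cite{NW} observed that each MTCP shares its first two moments of counts with an MMPP. Asanjarani, Hautphenne and Nazarathy \cite{AHN}, extending the two-state case in \cite{AN}, proved a converse for \emph{slow} MMPPs, those in which each phase produces events faster than it is left. Their purpose was performance analysis. For one two-state MMPP and exponential service, they found numerically that the associated MTCP reproduces the mean queue length to within about $3.5\%$. They also asked what can be said about non-slow MMPPs.

Equality of two moments does not explain this accuracy. Arrival processes with the same second order descriptors can produce very different queues \cite{AndN}, and we recall in Section~\ref{sec:limits} that this happens already among slow two-state MMPPs. The general tool for bounding the error is the mean value formula of Falin and Falin \cite{FF}, in the form given by Grosof, Hong and Harchol-Balter \cite{GHH}. It shows that the relative error vanishes in heavy traffic when the MMPP is held fixed. However, its remainder depends on the modulating chain, and under intermittent overload it can be as large as the queue itself. Strong approximations of queues with varying rates \cite{MM} are likewise asymptotic statements about a given rate profile. Corrected diffusion approximations \cite{BG} and bounds that are uniform in the load \cite{HG} concern renewal or Poisson input.

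We prove a bound that holds for all slow MMPPs at once. Suppose that the service times have an exponential moment and the true mean queue length is $\ell$. Then the MTCP of \cite{AHN} errs by at most $K\log(1+\ell)$, where $K$ depends only on the service-time distribution (Theorem~\ref{thm:main}). The relative error is therefore uniformly bounded, and it tends to zero whenever the queue is long, whether the cause is heavy traffic, long bursts or many interacting time scales. One might expect the absolute error to be bounded too. It is not: the logarithm is attained for every such service-time distribution (Theorem~\ref{thm:sharp}). Finally, for some non-slow MMPPs, no MTCP approximates the queue length distribution at all service rates (Theorem~\ref{thm:fast}). In this sense the question of \cite{AHN} has a negative answer.

The upper bound has three ingredients. First, under an MMPP the queue length is mixed Poisson, and the mixing variable is the content of a storage process fed by the cumulative intensity. Second, for one reference service-time distribution of each variance, the MTCP workload is an explicit transform of another storage process. It has the same input, and an independent noise with the same drift and variance. For exponential service the algebra behind this step appears in Nguyen and Poloni \cite[Eq.~(16)]{NP}, who use it to compute with Markov-modulated Brownian motion. Third, we show that the coupling of Koml\'os, Major and Tusn\'ady \cite{KMT} controls such storage processes uniformly over their input.

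Section~\ref{sec:prelim} collects the facts about queues that we need. Section~\ref{sec:match} proves the upper bounds, and Section~\ref{sec:limits} gives the examples that limit them. Section~\ref{sec:conc} concludes, and the longer estimates are in the Appendix. Probability vectors are rows and all other vectors are columns. A tilde refers to the MMPP and a bar to the MTCP. Unless stated otherwise, $K$ is a positive constant that may change from line to line and depends only on the service-time distribution.

\section{Queues with Markovian Arrivals}\label{sec:prelim}

A Markovian arrival process (MAP) is specified by the matrices $C$ and $D$ of transition rates without and with an event; see \cite[Ch.~XI]{Asm}. Its phase process $X(\cdot)$ has the finite irreducible generator $Q=C+D$ and stationary distribution $\bpi$. All our MAPs are time-stationary and defined on the whole line. Put $\blam=D\one$ and $\Lambda=\mathrm{diag}(\blam)$.

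An MMPP is \emph{slow} if $\lambda_i>-q_{ii}$ for all $i$. The MTCP associated with it in \cite{AHN} has two copies of each phase. From either copy of $i$ it moves to the other copy at rate $\lambda_i+q_{ii}$, and to the corresponding copy of $j\ne i$ at rate $q_{ij}$. Every move is counted. Merging the two copies does not change the counting process, so the two MAPs to be compared are
\begin{equation}\label{eq:pair}
(\tilde C,\tilde D)=(Q-\Lambda,\ \Lambda),\qquad (\bar C,\bar D)=(-\Lambda,\ Q+\Lambda).
\end{equation}
An arbitrary MTCP also has the second form, with $\lambda_i=-q_{ii}$. Section~\ref{sec:match} uses only that $\lambda_i>0$ and $\bar D\ge0$.

Customers are served in order of arrival by a single server. Their service times are i.i.d., independent of the arrivals, and distributed as a variable $S>0$ with law $F$. We assume throughout that $M(\theta)=\E[e^{\theta S}]$ is finite for some $\theta>0$. Slowness does not depend on the unit of time, so we normalise and write
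\[
\E[S]=1,\qquad c^2=\Var(S),\qquad b=\tfrac12(1+c^2),\qquad \rho=\bpi\blam<1 .
\]
Let $L$ and $V$ be the stationary number of customers in the system and the stationary workload. The mean residual work in service is $\rho b$ and the mean number waiting is $\E[L]-\rho$. Hence
\begin{equation}\label{eq:LV}
\E[V]=\E[L]+\rho(b-1),\qquad \E[L]\ge\rho .
\end{equation}

Let $\beta_i=\Pl(V=0,X=i)$, so that $\bbeta\one=1-\rho$. For a smooth vector function $\mathbf f$ that grows at most polynomially together with its derivative, stationarity gives the balance equation
\begin{equation}\label{eq:balance}
\E[(\mathcal A\mathbf f)_X(V)]+\bbeta\,\mathbf f'(0)=0,\qquad
\mathcal A\mathbf f(v)=-\mathbf f'(v)+C\mathbf f(v)+D\,\E[\mathbf f(v+S)].
\end{equation}
Let $\mathbf g$ solve $-Q\mathbf g=\blam-\rho\one$ with $\bpi\mathbf g=0$. The limiting index of dispersion of counts is $d^2=1+2\bpi D\mathbf g/\rho$. The choice $\mathbf f(v)=\frac12v^2\one+v\mathbf g$ yields the mean value formula mentioned in the introduction (cf.\ \cite{FF,GHH}):
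\begin{equation}\label{eq:mean}
\E[V]=\frac{\rho\,(c^2+d^2)}{2(1-\rho)}+\E[g_X\mid V=0].
\end{equation}
The two MAPs in \eqref{eq:pair} have the same $\rho$, $d^2$ and $\mathbf g$. Their mean queue lengths thus differ by at most $\max_i g_i-\min_i g_i$.

We shall mostly look backwards in time. Let $N(t)$ be the number of arrivals in $[-t,0)$ and let $A(t)=\int_{-t}^0\lambda_{X(u)}\,du$. The process $A$ has the same law in both models. Number the customers backwards, with arrival epochs $-t_1>-t_2>\cdots$, and let $T(n,k)$ be the total service time of customers $n,n-1,\dots,k$. Customer $k$ leaves at time $\max_{n\ge k}(T(n,k)-t_n)$. The law of the increasing sequence $s_j=T(k+j-1,k)$, $j\ge1$, does not depend on $k$. With $R(t)=\#\{j:s_j\le t\}$, we get for $k\ge1$
\[
\Pl(L\ge k)=\Pl(s_{n-k+1}>t_n\text{ for some }n\ge k)=\Pl\Big(\sup_n\,(n-R(t_n))\ge k\Big).
\]
In other words,
\begin{equation}\label{eq:sup}
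L\eqd\sup_{t\ge0}\,(N(t)-R(t)),\qquad R\text{ independent of }N .
\end{equation}

We also need the following result on storage processes; see \cite[Theorem~3, Section~5.2 and Section~8]{DIKM}. Let $\xi$ be a L\'evy process without negative jumps, independent of $X(\cdot)$, with $\E[e^{-x\xi(t)}]=e^{t\psi(x)}$. Suppose that $\psi$ is analytic for $\mathrm{Re}\,x>-1$, that $\psi'(0)=1$, and that $\psi(x)/x\to\infty$ as $x\to\infty$. The phase at the first passage of $\int_0^t\lambda_{X(u)}du+\xi(t)$ below $-v$ is a Markov chain in $v$. Its generator $H$ is irreducible and conservative, and
\begin{equation}\label{eq:H}
Q+\Lambda H+\psi(-H)=0 .
\end{equation}
Let $\bpi_H$ be the stationary distribution of $H$. The stationary content $Z=\sup_{t\ge0}(A(t)+\xi(t))$ has the row transform $\hat Z(x)=(\E[e^{-xZ};X(0)=i])_i$, which satisfies
\begin{equation}\label{eq:Z}
\hat Z(x)\big(Q-x\Lambda+\psi(x)I\big)=(1-\rho)\,x\,\bpi_H,\qquad x>0 .
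\end{equation}
In the absence of input, $Z_0=\sup_t\xi(t)$ has the transform $x/\psi(x)$.

Finally, $\Was(U,U')$ denotes the Wasserstein distance between the laws of $U$ and $U'$. It is the infimum of $\E|U-U'|$ over all couplings, and it equals $\int|\Pl(U>x)-\Pl(U'>x)|\,dx$.

\section{Matching MTCP and MMPP Queues}\label{sec:match}

We begin with the MMPP. Let $E_1,E_2,\dots$ be standard exponential variables, independent of each other and of everything else, and put $\Gamma(j)=E_1+\dots+E_j$. The next proposition is elementary and does not use the Markov property.

\begin{proposition}\label{prop:cox}
The queue length $\tilde L$ is mixed Poisson with parameter
\[
Y=\sup_{t\ge0}\big(A(t)-\Gamma(R(t))\big).
\]
\end{proposition}

\begin{proof}
Condition on $A$ and $R$, and put $s_0=0$. The counts $n_j=N(s_j)-N(s_{j-1})$ are independent Poisson variables with means $a_j=A(s_j)-A(s_{j-1})$. Restrict the supremum in \eqref{eq:sup} and the one defining $Y$ to $t<s_k$. They then equal $L_1$ and $Y_1$, where $L_k=n_k$, $Y_k=a_k$, and
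\[
L_j=n_j+(L_{j+1}-1)^+,\qquad Y_j=a_j+(Y_{j+1}-E_j)^+,\qquad j<k .
\]
If the first point of a unit-rate Poisson process is removed, the number of points left in $[0,y]$ is mixed Poisson with parameter $(y-E_1)^+$. By backward induction, $L_j$ is therefore mixed Poisson with parameter $Y_j$. Now let $k\to\infty$.
\end{proof}

For the MTCP we first choose the service times conveniently. Given $c\ge0$, define a \emph{reference law} $F_c$ and a function $\psi$ as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|l|l|}
\hline
 & reference law $F_c$ & $\psi(x)$\\ \hline
$c=0$ & constant, equal to $1$ & $(1+x)\log(1+x)$\\ \hline
$0<c\le1$ & gamma with shape $c^{-2}$ and mean $1$ & $c^{-2}(1+x)\big((1+x)^{c^2}-1\big)$\\ \hline
$c>1$ & M/M/1 busy period with rates $b-1$, $b$ & $x+bx^2$\\ \hline
\end{tabular}
\end{center}
Each $F_c$ has mean $1$, variance $c^2$ and a moment generating function $M_c$ that is finite near $0$. Each $\psi$ is the exponent of a L\'evy process $\xi$ as in Section~\ref{sec:prelim}. For $c\ge1$ this is a Brownian motion with drift $-1$. For $c<1$ we have $\psi''(x)=(1+c^2)(1+x)^{c^2-1}$, so $\xi$ has a L\'evy density proportional to $e^{-y}y^{-2-c^2}$ on $y>0$. In all cases $\xi(1)$ has mean $-1$, variance $1+c^2$ and an exponential moment, and $\E[Z_0]=b$.

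Put $\chi(x)=\psi(x)/(1+x)$. The reference laws are chosen so that
\begin{equation}\label{eq:ref}
M_c(-\chi(x))=\frac1{1+x}
\end{equation}
in a complex neighbourhood of every $x$ with $\mathrm{Re}\,x\ge0$ and $\mathrm{Re}\,\chi(x)\ge0$. For $c\le1$ this follows by substitution. For $c>1$, both sides solve the busy period equation
\begin{equation}\label{eq:busy}
(b-1)z^2-(2b-1+\chi(x))z+b=0
\end{equation}
and have modulus at most $1$ at such an $x$. The product of the two roots is $b/(b-1)>1$, so nearby both sides are the same root.

\begin{proposition}\label{prop:mtcp}
Let $\bar V_c$ be the workload of the MTCP queue with service law $F_c$, and let $Z=\sup_{t\ge0}(A(t)+\xi(t))$. Then
\begin{equation}\label{eq:dual}
\E[e^{-xZ}]=\E[e^{-xZ_0}]\ \E[e^{-\chi(x)\bar V_c}],\qquad x>0 .
\end{equation}
In particular, $\E[\bar V_c]=\E[Z]-\E[Z_0]$.
\end{proposition}

\begin{proof}
We first identify the vector $\bbeta$ of this queue. The matrix $G=(I-H)^{-1}=\int_0^\infty e^{-v}e^{Hv}dv$ is stochastic. Hence $U=\bar C+\bar DG$ has non-negative off-diagonal entries and zero row sums. By \eqref{eq:pair} and \eqref{eq:H},
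\[
U=\big(-\Lambda(I-H)+Q+\Lambda\big)G=(Q+\Lambda H)G=-\chi(-H).
\]
Since $H$ and $U$ are generators, every eigenvalue $x$ of $-H$ has $\mathrm{Re}\,x\ge0$ and $\mathrm{Re}\,\chi(x)\ge0$. We may therefore substitute $-H$ in \eqref{eq:ref}, which gives $\E[e^{US}]=G$ for $S$ with law $F_c$. The columns of $e^{Uv}$ are bounded, and
\[
\mathcal A\,e^{Uv}=(-U+\bar C+\bar DG)\,e^{Uv}=0 .
\]
So \eqref{eq:balance} gives $\bbeta U=0$. It follows that $\bbeta G=\bbeta$, then that $\bbeta H=0$, and finally that $\bbeta=(1-\rho)\bpi_H$.

Let $\hat V(s)=(\E[e^{-s\bar V_c};X=i])_i$. Applying \eqref{eq:balance} to the columns of $e^{-sv}I$, we obtain
\[
\hat V(s)\big(sI+\bar C+M_c(-s)\bar D\big)=s\bbeta .
\]
For $s=\chi(x)$, the matrix in brackets equals $(Q-x\Lambda+\psi(x)I)/(1+x)$. Thus
\[
\hat V(\chi(x))\big(Q-x\Lambda+\psi(x)I\big)=(1-\rho)\,\psi(x)\,\bpi_H .
\]
This matrix is invertible for large $x$, and comparison with \eqref{eq:Z} gives $\hat Z(x)=\frac{x}{\psi(x)}\hat V(\chi(x))$. By analyticity the identity holds for all $x>0$, which proves \eqref{eq:dual}. The last claim follows from $\chi'(0)=1$.
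\end{proof}

\begin{remark}\label{rem:BM}
For exponential service, $\chi(x)=x$ and $Z_0$ is standard exponential. With $B$ a standard Brownian motion independent of $A$, identity \eqref{eq:dual} becomes
\[
\Gamma(\bar L+1)\eqd\sup_{t\ge0}\big(A(t)-t+\sqrt2\,B(t)\big).
\]
So the virtual sojourn time of the MTCP/M/1 queue has exactly the stationary law of a reflected Markov-modulated Brownian motion.
\end{remark}

The variables $Y$ and $Z$ have the same input $A$ and differ only in their noise. We compare noises through the following property.

\begin{definition}
A c\`adl\`ag process $\eta$ with $\eta(0)=0$ is \textbf{$\sigma$-regular} if it can be coupled with a standard Brownian motion $B$ so that, for some $K_\eta$ and all $t\ge1$, $x>0$,
\[
\Pl\Big(\sup_{u\le t}|\eta(u)+u-\sigma B(u)|\ge K_\eta\log t+x\Big)\le K_\eta\, e^{-x/K_\eta}.
\]
\end{definition}

Bashtova and Shashkin \cite[Theorem~1]{BS}, building on \cite{KMT,MR}, proved the following. Suppose that $\eta$ splits into i.i.d.\ cycles, and that the length $\tau$ of a cycle and the largest absolute displacement within it have exponential moments. If the increment $\Delta$ over a cycle satisfies $\E[\Delta]=-\E[\tau]=-1$, then $\eta$ is $\sigma$-regular with $\sigma^2=\Var(\Delta+\tau)$. Consequently $-R$ is $c$-regular, while $-\Gamma\circ R$ and $\xi$ are both $\sqrt{1+c^2}$-regular.

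For a process $f$ independent of $\eta$, put
\[
\Phi_\eta(f)=\E\Big[\sup_{t\ge0}\,(f(t)+\eta(t))\Big]-\E\Big[\sup_{t\ge0}\eta(t)\Big].
\]
For $u,v\ge0$, write $u\approx v$ if $|u-v|\le K\big(\rho+\log(1+\min(u,v))\big)$. In that case
\[
\log(1+\max(u,v))\le(1+K)\log(1+\min(u,v))+K\rho ,
\]
so the relation is transitive up to a change of $K$.

\begin{lemma}\label{lem:stab}
Let $\eta$ and $\eta'$ be $\sigma$-regular, with $\sigma>0$. Let $f$ be a non-decreasing right-continuous process, independent of them, with stationary increments, $f(0)=0$ and $\E[f(t)]=\rho t$. If one of $\Phi_\eta(f)$ and $\Phi_{\eta'}(f)$ is finite, then so is the other, and:
\begin{enumerate}
\item[(i)] $\Phi_\eta(f)\approx\Phi_{\eta'}(f)$;
\item[(ii)] $\Was\big(\sup(f+\eta),\sup(f+\eta')\big)\le K\log(2+\Phi_\eta(f))$.
\end{enumerate}
The constants depend only on the laws of $\eta$ and $\eta'$.
\end{lemma}

\begin{proof}
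See the Appendix.
\end{proof}

The point of the lemma is that its constants do not involve $f$. We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $F$ be a law on $(0,\infty)$ with mean $1$ and an exponential moment. There is a constant $K$, depending only on $F$, such that for every slow MMPP with $\rho<1$ and its associated MTCP,
\[
\big|\E[\bar L]-\E[\tilde L]\big|\le K\log\big(1+\E[\tilde L]\big)
\qquad\text{and}\qquad
\Was(\bar L,\tilde L)\le K\sqrt{\E[\tilde L]} .
\]
\end{theorem}

\begin{proof}
Let a subscript $c$ indicate the service law $F_c$. Propositions~\ref{prop:cox} and~\ref{prop:mtcp} and Lemma~\ref{lem:stab}(i) with $f=A$ give
\[
\E[\tilde L]=\Phi_{-\Gamma\circ R}(A)\approx\Phi_\xi(A)=\E[\bar V_c].
\]
Next, \eqref{eq:LV}, \eqref{eq:sup} and Lemma~\ref{lem:stab}(i) with $f=\bar N$ give
\[
\E[\bar V_c]\approx\E[\bar L_c]=\Phi_{-R_c}(\bar N)\approx\Phi_{-R}(\bar N)=\E[\bar L].
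\]
If $c=0$, then $F=F_c$ and this second use of the lemma is not needed. Thus $\E[\tilde L]\approx\E[\bar L]$. Since $\rho\le\min(1,\E[\tilde L])\le2\log(1+\E[\tilde L])$, the first bound follows.

If $\E[\tilde L]\le1$, the second bound follows from $\Was(\bar L,\tilde L)\le\E[\bar L]+\E[\tilde L]\le K\E[\tilde L]$. Otherwise, consider the sequence
\[
\tilde L,\quad Y,\quad Z,\quad \bar V_c,\quad \bar L_c,\quad \bar L .
\]
All six have means at most $K\E[\tilde L]$. We show that neighbours are within distance $K\sqrt{\E[\tilde L]}$.

For $(\tilde L,Y)$ this holds because a Poisson variable with mean $y$ has standard deviation $\sqrt y$. For $(Y,Z)$ and $(\bar L_c,\bar L)$ it follows from Lemma~\ref{lem:stab}(ii). The workload $\bar V_c$ is a residual service time with mean $\rho b$ plus a sum of $(\bar L_c-1)^+$ service times that are independent of $\bar L_c$. Hence $\E|\bar V_c-\bar L_c|\le b+1+c\sqrt{\E[\bar L_c]}$.

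It remains to treat $(Z,\bar V_c)$. For $c\le1$, the function $\chi$ is the Laplace exponent of a subordinator $\Sigma$, and \eqref{eq:dual} says that $Z\eqd Z_0+\Sigma(\bar V_c)$, with independent ingredients. For $c>1$, equations \eqref{eq:ref} and \eqref{eq:busy} give
\[
\chi^{-1}(s)=\frac{s+(b-1)(1-M_c(-s))}{b}.
\]
This is again the Laplace exponent of a subordinator $\Sigma$, and now \eqref{eq:dual} says that $\Sigma(Z)\eqd\Sigma(Z_0)+\bar V_c$. In both cases $\Sigma(1)$ has mean $1$ and finite variance, so $\E|\Sigma(v)-v|\le K\sqrt v$. Since $\E[Z_0]=b$, the required bound follows.
\end{proof}

\begin{remark}
Proposition~\ref{prop:cox} and Lemma~\ref{lem:stab} apply to any Cox process with a stationary ergodic intensity of mean $\rho<1$ and $\E[L]<\infty$. They give a diffusion approximation that is uniform over all such intensities:
\[
\Big|\E[L]+b-\E\Big[\sup_{t\ge0}\big(A(t)-t+\sqrt{1+c^2}\,B(t)\big)\Big]\Big|\le K\log(1+\E[L]).
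\]
\end{remark}

The proof of Theorem~\ref{thm:main} uses the actual service mechanism only through \eqref{eq:sup}, the bound $\E[L]\ge\rho$, and the regularity of $-R$ and $-\Gamma\circ R$. This allows an extension to some networks.

\begin{proposition}\label{prop:tandem}
Consider a tandem line of first-come first-served single-server stations with unlimited buffers. Suppose that all service times are independent and positive, are identically distributed at each station, and have exponential moments. Suppose also that one station has mean service time $1$ and variance $c^2>0$, and that all others have means below $1$. Then both bounds of Theorem~\ref{thm:main} hold for the total number of customers in the line, with $K$ depending only on the service laws of the stations.
\end{proposition}

\begin{proof}
See the Appendix.
\end{proof}

For the far tail we can give explicit constants. Return to one server, and let $F$ be of phase type. Then $\Pl(L>n)$ decays geometrically at a rate $\gamma\in(0,1)$, the caudal characteristic. Its reciprocal is the unique $z>1$ at which the Perron eigenvalue of $C+zD$ equals $M^{-1}(z)$; see \cite{Neuts,ACW}. The number $1/(1-\gamma)$ is the mean of the corresponding geometric distribution.

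\begin{proposition}
For phase-type service, every slow MMPP with $\rho<1$ and its associated MTCP satisfy
\[
0\le\frac1{1-\tilde\gamma}-\frac1{1-\bar\gamma}\le1 .
\]
\end{proposition}

\begin{proof}
Write the Perron eigenvalue of $Q+y\Lambda$ as $y\,e(y)$. This eigenvalue is convex in $y$ and vanishes at $0$, so $e$ is non-decreasing on $y>0$. Since $M$ is strictly convex, $r(z)=M^{-1}(z)/(z-1)$ is strictly decreasing. By \eqref{eq:pair},
\[
\tilde C+z\tilde D=Q+(z-1)\Lambda,\qquad \bar C+z\bar D=z\big(Q+(1-1/z)\Lambda\big).
\]
So $\tilde z=1/\tilde\gamma$ and $\bar z=1/\bar\gamma$ satisfy $e(\tilde z-1)=r(\tilde z)$ and $e(1-1/\bar z)=r(\bar z)$. Note that $1-1/\bar z\le\bar z-1$.

If $\bar z<\tilde z$, then $r(\bar z)\le e(\tilde z-1)=r(\tilde z)$, which is impossible. If $1-1/\bar z>\tilde z-1$, then $\bar z>\tilde z$ and $r(\bar z)\ge r(\tilde z)$, which is also impossible. Hence $\bar\gamma\le\tilde\gamma$ and $1-\bar\gamma\le(1-\tilde\gamma)/\tilde\gamma$. These are the two stated inequalities.
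\end{proof}

\section{Illustrations of the Limits of Matching}\label{sec:limits}

Our first example shows, in the spirit of \cite{AndN}, that second order equivalence alone gives nothing like Theorem~\ref{thm:main}. Take two-state MMPPs with $Q=\varepsilon(\one\bpi-I)$, $0<\varepsilon<0.3$, and either
\[
\blam=(0.3,\,0.7)',\ \ \bpi=(\tfrac12,\tfrac12)\qquad\text{or}\qquad \blam=(0.45,\,1.3)',\ \ \bpi=(\tfrac{16}{17},\tfrac1{17}).
\]
Both are slow, with rate $0.5$ and intensity covariance $0.04\,e^{-\varepsilon t}$, so their counts have the same first two moments. The first queue is dominated by an M/G/1 queue with load $0.7$. In the second, the rate has been $1.3$ throughout $[-1/\varepsilon,0]$ with probability at least $1/(17e)$. So $\E[V]\ge0.3/(17e\,\varepsilon)$, which is unbounded as $\varepsilon\to0$.

Our second example shows that the logarithm is needed. It superposes many time scales, each of which contributes an error of the same sign. Fix an integer $m\ge2$, and let $n$ be a random element of $\{1,\dots,m^2\}$ with
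\[
\Pl(n\ge k)=k^{-1/2},\qquad 1\le k\le m^2 .
\]
We describe the phase process \emph{in reversed time}. It runs through i.i.d.\ cycles. At the start of a cycle it draws a size distributed as $n$. If the size is $k$, it visits $k+1$ \emph{low} phases with rate $\lambda_-=\frac12$ and then $k$ \emph{high} phases with rate $\lambda_+=\frac32$. Every phase is left at rate $\frac14$. The phases are thus the pairs $(k,i)$ with $1\le i\le2k+1$, and under $\bpi$ the position $i$ is uniform given $k$. This MMPP is slow, and $\rho=(2\E[n]+\frac12)/(2\E[n]+1)<1$.

Time reversal preserves both forms in \eqref{eq:pair}, with $Q$ replaced by its reversal. We may therefore read both models backwards. Let $\Omega(t)$ be the work that arrives in $[-t,0)$ minus $t$, so that $V=\sup_t\Omega(t)$. Put $\alpha_\pm(\theta)=\theta-\lambda_\pm(M(\theta)-1)$. The increment of $\Omega$ over a visit to a high or low phase has the moment generating function
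\begin{equation}\label{eq:visit}
\frac1{1+4\alpha_\pm(\theta)}\quad\text{for the MMPP},\qquad \frac1{1+4\alpha_\pm(\theta)/M(\theta)}\quad\text{for the MTCP}.
\end{equation}
For the MTCP, a visit consists of a geometric number of exponential sojourns, each ending with an arrival, and the formula follows by summing the series. In both models the increment has mean $\pm2$, a density and an exponential moment.

Let $\Omega_0$ be the value of $\Omega$ at the end of the initial, incomplete cycle. Let $\Omega_0+P_j$ be its value $j$ cycles later, and let $\nu_j$ be the sum of the sizes of these $j$ cycles. Then $(P_j)$ is a random walk with drift $-2$. Put $P^*=\max_{j\ge0}P_j$ and $h(x)=x\varphi(x)$, where $\varphi$ is the standard normal density.

\begin{lemma}\label{lem:walk}
With constants that do not depend on $m$:
\begin{enumerate}
\item[(i)] in both models, $0\le\E[V]-\E[\Omega_0]-\E[P^*]\le K$;
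\item[(ii)] with $v=16b+8$, for all $j\ge1$,
\[
\Big|\E[\bar P_j^+]-\E[\tilde P_j^+]-\frac{b}{2b+1}\,\E\Big[h\Big(\frac{2j}{\sqrt{v\nu_j}}\Big)\Big]\Big|\le\frac K{\sqrt j}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $F$ be as in Theorem~\ref{thm:main}. For every sufficiently large $\ell$ there is a slow MMPP with $\rho<1$ such that
\[
\E[\tilde L]\le\ell\qquad\text{and}\qquad \E[\bar L]-\E[\tilde L]\ge K^{-1}\log\ell .
\]
\end{theorem}

\begin{proof}
Use the MMPP above. The mean of $\Omega_0$ is the same in both models. Spitzer's identity \cite[Ch.~VIII]{Asm} states that $\E[P^*]=\sum_{j\ge1}\E[P_j^+]/j$. Together with \eqref{eq:LV} and Lemma~\ref{lem:walk}, it gives
\begin{equation}\label{eq:series}
\E[\bar L]-\E[\tilde L]\ge\frac b{2b+1}\sum_{j\ge1}\frac1j\,\E\Big[h\Big(\frac{2j}{\sqrt{v\nu_j}}\Big)\Big]-K .
\end{equation}
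All terms of the series are non-negative. For $j\le m$ we have $\Pl(\nu_j<j^2)\le(1-1/j)^j\le1/e$, and
\[
\Pl(\nu_j>16j^2)\le\frac{j\,\E[\min(n,16j^2)]}{16j^2}\le\frac{j\cdot8j}{16j^2}=\frac12 .
\]
So with probability at least $\frac12-\frac1e$, the argument of $h$ lies in $[1/(2\sqrt v),\,2/\sqrt v]$. The right side of \eqref{eq:series} is therefore at least $K^{-1}\log m-K$.

On the other hand, $\E[\Omega_0]\le2m^2$, and Kingman's bound gives $\E[P^*]\le\Var(P_1)/4\le K\E[n]\le Km$. Hence $\E[\tilde L]\le Km^2$. It remains to take the largest $m$ for which this bound is at most $\ell$.
\end{proof}

The MTCP associated with a slow MMPP does not depend on the server, so Theorem~\ref{thm:main} applies to it at every stable service rate. Our last example shows that a non-slow MMPP may have no such companion, however many phases are allowed. Here we normalise the arrival rate and let the service rate vary.

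\begin{theorem}\label{thm:fast}
There is a $\delta>0$ such that, for every $\ell$, some MMPP with event rate $1$ has the following property. For every MTCP, of any order, there is a $\mu>1$ such that, with exponential service at rate $\mu$, we have $\E[\tilde L]\ge\ell$ and either the MTCP queue is unstable or $\Was(\bar L,\tilde L)\ge\delta\,\E[\tilde L]$.
\end{theorem}

\begin{proof}
Let $k$ be large. The phase process moves around a circle of $2k^2$ phases, leaving each at rate $k$. The event rate is $\frac32$ in the first $k^2$ phases and $\frac12$ in the others. Then $g_i-g_{i+1}=\pm1/(2k)$, so $|g_i|\le k/2$ and
\[
\tilde d^{\,2}=1+k\sum_i\pi_i(g_i-g_{i+1})^2=1+\frac1{4k}.
\]
For a MAP with event rate $\lambda^*<\mu$, equations \eqref{eq:LV} and \eqref{eq:mean} read
\begin{equation}\label{eq:mu}
\E[L]=\frac{\lambda^*(1+d^2)}{2(\mu-\lambda^*)}+\E[g_X\mid L=0],
\end{equation}
where $\mathbf g$ and $d^2$ do not depend on $\mu$. Fix an MTCP and take $\delta=10^{-5}$. As $\mu\downarrow1$, we have $\E[\tilde L]\to\infty$. If the MTCP has rate above $1$, its queue becomes unstable. If it has rate below $1$, then $\E[\bar L]$ stays bounded. If it has rate $1$ and $\bar d^{\,2}\ge1+10^{-4}$, then $\E[\bar L]/\E[\tilde L]$ tends to $(1+\bar d^{\,2})/(1+\tilde d^{\,2})$, which exceeds $1+2\delta$ for large $k$. The Wasserstein distance dominates the difference of the means, so these cases are settled.

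Suppose now that the MTCP has rate $1$ and $\bar d^{\,2}<1+10^{-4}$. In this paragraph $\lambda_i$, $\pi_i$ and $A$ refer to the MTCP. Its event-stationary intervals are $T_j=u_jE_j$. Here $(u_j)$ is a stationary sequence, independent of $(E_j)$, and $u_j=1/\lambda_i$ when the $j$th sojourn is in phase $i$, which has probability $\pi_i\lambda_i$. The limiting indices of dispersion of counts and of intervals agree \cite{Gus}, so
\[
\bar d^{\,2}=\lim_{j\to\infty}\frac{\Var(T_1+\dots+T_j)}j\ge\E[u_1^2]=1+\Var(u_1).
\]
Hence $\sum_i\pi_i|\lambda_i-1|=\E|1-u_1|\le0.01$. By the maximal ergodic inequality, $A(t)\le9t/8$ for all $t$ with probability at least $0.92$. Take $\mu=5/4$. After rescaling time, Remark~\ref{rem:BM} gives
\[
\Gamma(\bar L+1)\eqd\sup_{t\ge0}\big(A(t)-\mu t+\sqrt{2\mu}\,B(t)\big).
\]
On the above event, the right side is at most $\sup_t(\sqrt{2\mu}\,B(t)-t/8)$, a fixed exponential variable. Therefore $\Pl(\bar L>k/18)\le0.08+o(1)$ as $k\to\infty$, uniformly over these MTCPs.

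For the MMPP, the rate has been $\frac32$ throughout $[-k/2,0]$ with probability $\frac14-o(1)$. On that event, $N(k/2)-R(k/2)$ has mean $k/8$ and variance $O(k)$. By \eqref{eq:sup}, $\Pl(\tilde L\ge k/9)\ge\frac14-o(1)$. For large $k$ it follows that $\Was(\bar L,\tilde L)\ge k/120$ and $\E[\tilde L]\ge k/40\ge\ell$. Finally, \eqref{eq:mu} gives $\E[\tilde L]\le5+k/2\le k$.
\end{proof}

\section{Conclusion and Open Problems}\label{sec:conc}

For every service-time distribution on $(0,\infty)$ with an exponential moment, Theorems~\ref{thm:main} and~\ref{thm:sharp} show that
\[
\sup\big\{\,|\E[\bar L]-\E[\tilde L]|\ :\ \text{slow MMPPs with }\E[\tilde L]\le\ell\,\big\}
\]
has exact order $\log\ell$ as $\ell\to\infty$. This justifies the substitution proposed in \cite{AHN} uniformly over the slow class. Its accuracy comes from the common cumulative intensity of the two processes, which carries much more information than their two common moments.

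The constant in Theorem~\ref{thm:main} is inherited from a strong approximation and is not explicit. What is its best value for exponential service? The examples in Theorem~\ref{thm:sharp} have of the order of $\ell^2$ phases, and it would be useful to know the worst error for a given number of phases. Our method also leaves open service times without exponential moments, tandem lines with several equal bottlenecks, and networks with feedback.

\section*{Appendix}

\noindent\textbf{Proof of Lemma~\ref{lem:stab}.}
By transitivity and the triangle inequality, we may assume that $\eta'(t)=\sigma B(t)-t$, where $B$ is coupled with $\eta$ as in the definition.

\emph{Step 1: deterministic input.} Let $f$ be any deterministic c\`adl\`ag function with $f(0)=0$. Put $W=\sup(f+\eta)$ and $W'=\sup(f+\eta')$; both are non-negative. Let $W_k$ and $W'_k$ be the corresponding suprema over $I_k$, where $I_0=[0,16]$ and $I_k=[16^k,16^{k+1}]$ for $k\ge1$. Define
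\[
\Theta=1+\sup_{k\ge0}\ \frac1{k+1}\sup_{u\le16^{k+1}}|\eta(u)-\eta'(u)| .
\]
By regularity and a union bound, $\Theta$ has an exponential tail. Clearly $|W_k-W'_k|\le(k+1)\Theta$.

For $k\ge1$, the variable $W'_k$ is the sum of $\sigma B(16^k)$ and an independent variable. Its density is thus at most $4^{-k}/(\sigma\sqrt{2\pi})$, and $\Pl(|W'_k|\le2^k)\le2^{-k}/\sigma$, whatever $f$ is. Let $J$ be the largest $k\ge1$ with $|W'_k|\le2^k$, and $J=0$ if there is none. Then $\Pl(J\ge k)\le2^{1-k}/\sigma$ for $k\ge1$. For every $k$ we have $k\le J+\log_2(1+|W'_k|)$, and hence
\[
|W_k-W'_k|\le\Theta(1+J)+\Theta\log_2(1+|W'_k|).
\]
In particular, $W$ and $W'$ are almost surely finite or infinite together. Since $\log_2(1+y)\le2\sqrt y$, we have $w+\Theta\log_2(1+|w|)\le\Theta^2$ for $w<0$. Taking suprema over $k$, we obtain, when $W'$ is finite,
\begin{equation}\label{eq:path}
|W-W'|\le\Theta^2+\Theta(1+J)+\Theta\log_2(1+W').
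\end{equation}
The last term is at most $W'/2+2\Theta^2$. So each of $\E[W]$ and $\E[W']$ is at most twice the other plus $K$. By the Cauchy--Schwarz inequality and the concavity of $\log^2(e+y)$ on $y\ge0$, the same term has mean at most $K\log(e+\E[W'])$. Therefore, if either mean is finite,
\begin{equation}\label{eq:det}
\E|W-W'|\le K\log\big(2+\min(\E[W],\E[W'])\big).
\end{equation}
The case $f=0$ shows that $\E[\sup\eta]<\infty$. Conditioning on a random $f$ and applying Jensen's inequality now proves the finiteness claim and part (ii).

\emph{Step 2: part (i).} Call a path of $f$ \emph{light} if $f(t)\le t/2$ for all $t$. The maximal ergodic inequality, applied on finer and finer grids, shows that $f$ fails to be light with probability at most $2\rho$. Let $\phi$ and $\phi'$ be the values of $\Phi_\eta$ and $\Phi_{\eta'}$ at the realised path. They are non-negative, and their means are $\Phi_\eta(f)$ and $\Phi_{\eta'}(f)$. By \eqref{eq:det},
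\[
|\phi-\phi'|\le K+K\log(1+\min(\phi,\phi')).
\]
By Jensen's inequality, the paths that are not light contribute at most
\[
2K\rho+K\log\big(1+\min(\Phi_\eta(f),\Phi_{\eta'}(f))\big)
\]
to $\E|\phi-\phi'|$.

Let $\tau=\sup\{t:\eta(t)+t/2\ge0\}$. By regularity, the probability that $\eta(t)+t/2\ge0$ somewhere in $[k,k+1]$ decays exponentially in $k$, so $\E[\tau]<\infty$. For a light path, $\sup(f+\eta)\le f(\tau)+\sup\eta$. Since $\tau$ is independent of $f$, we get $\E[\phi;\,f\text{ light}]\le\E[f(\tau)]=\rho\,\E[\tau]$. The same argument applies to $\phi'$, and (i) follows. \qed

\bigskip
\noindent\textbf{Proof of Proposition~\ref{prop:tandem}.}
Let $T(n,k)$ now be the time that an empty line needs to clear customers $n,\dots,k$ when they are all present at the start. It is the largest sum of service times along a monotone path from customer $n$ at the first station to customer $k$ at the last. The derivation of \eqref{eq:sup} is unchanged, and so is Proposition~\ref{prop:cox}. The bottleneck is busy with probability $\rho$, so $\E[L]\ge\rho$. It remains to show that $-R$ is $c$-regular and that $-\Gamma\circ R$ is $\sqrt{1+c^2}$-regular.

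Let $s_j^*\le s_j$ be the sum of the $j$ bottleneck service times involved in $s_j$, and let $R^*\ge R$ be the corresponding renewal process. Let $M$ and $M_i$ be the moment generating functions at the bottleneck and at any other station $i$. A path is determined by the numbers $n_i+1$ of customers that it covers at the other stations, and it then omits $\sum_in_i$ bottleneck service times. For small $\theta>0$ we have $M_i(\theta)M(-\theta)<1$ for all $i$. Summing over paths gives
\[
\E\big[e^{\theta(s_j-s_j^*)}\big]\le\prod_i\sum_{n_i\ge0}M_i(\theta)^{n_i+1}M(-\theta)^{n_i}\le K .
\]
The later bottleneck service times are independent of $s_j-s_j^*$, so $\Pl(s_j>s^*_{j+k-1})\le Ke^{-k/K}$ for $k\ge1$.

If $R^*(u)-R(u)\ge k$ for some $u\le t$, then $j=R(u)+1$ satisfies $s_j^*\le t$ and $s_j>s^*_{j+k-1}$. By the Cauchy--Schwarz inequality, for $t\ge1$,
\[
\Pl\Big(\sup_{u\le t}(R^*(u)-R(u))\ge k\Big)\le Ke^{-k/K}\sum_j\Pl(s^*_j\le t)^{1/2}\le Kt\,e^{-k/K}.
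\]
Outside this event, $\Gamma(R^*(u))-\Gamma(R(u))$ is at most a sum of $k$ consecutive variables $E_i$ starting at an index no larger than $R^*(t)$. One of these sums exceeds $2k$ with probability at most $\E[R^*(t)]\,e^{-k/K}$. Thus $R$ and $\Gamma\circ R$ stay within $K\log t+x$ of $R^*$ and $\Gamma\circ R^*$ on $[0,t]$, except with probability $Ke^{-x/K}$. They therefore inherit their regularity. \qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:walk}(i).}
Clearly $V\ge\Omega_0+P^*$. Each cycle consists of a low stretch followed by a high stretch. For cycle $j\ge0$, let $\zeta_j$ be the supremum of $\Omega$ over the low stretch minus its value at the start of that stretch. Let $\zeta'_j$ be the supremum over the high stretch minus its value at the end of that stretch. If the initial cycle has no low stretch, put $\zeta_0=0$. For any $\theta>0$,
\begin{equation}\label{eq:soft}
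V-\Omega_0-P^*\le\zeta_0+\zeta_0'+\Omega_0^-+\frac1\theta\log\sum_{j\ge1}\Big(e^{\theta(P_{j-1}-P^*+\zeta_j)}+e^{\theta(P_j-P^*+\zeta'_j)}\Big).
\end{equation}
We bound the means of these terms.

\emph{The fluctuations $\zeta_j$ and $\zeta_j'$.} Let $\mathcal E$ be the phase path in the MMPP, and the sequence of phases of the successive sojourns in the MTCP. Given $\mathcal E$, the stretches are independent. On each of them, $\Omega$ is a L\'evy process in the MMPP. In the MTCP, observed at arrivals, it is a random walk whose steps are a service time minus an exponential sojourn.

Fix $\theta>0$ so small that $\alpha_-(2\theta)\ge0$ and $\alpha_+(-2\theta)\ge0$. In both models, $e^{2\theta\Omega}$ is then a supermartingale along a low stretch. The same holds for the increments of a high stretch read from its end. Hence, given $\mathcal E$, each of $\zeta_j$ and $\zeta'_j$ exceeds $x$ with probability at most $e^{-2\theta x}$. In particular, $\E[e^{\theta\zeta_j}\mid\mathcal E]$ and $\E[e^{\theta\zeta'_j}\mid\mathcal E]$ are at most $2$.

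As functions of the increments in the low stretch of cycle $j$, the variable $\zeta_j$ is non-decreasing and $P_{j-1}-P^*$ is non-increasing. As functions of those in the high stretch, $\zeta'_j$ is non-increasing and $P_j-P^*$ is non-decreasing. By Harris's inequality, oppositely monotone functions of independent variables are negatively correlated. We apply it given $\mathcal E$ and the other stretches, first on a finite time grid in the case of the MMPP. The sum in \eqref{eq:soft} therefore has mean at most
\begin{equation}\label{eq:near}
4\sum_{j\ge0}\E\big[e^{-\theta(P^*-P_j)}\big].
\end{equation}

\emph{Visits near the maximum.} For $x\ge0$, let $\tau_x=\inf\{j:P_j<-x\}$. Splitting the walk at $j$ and reversing its first $j$ steps, we get
\[
\sum_{j\ge0}\Pl(P^*-P_j\le x)=\sum_{j\ge0}\Pl(\tau_x>j)\,\Pl(P^*\le x)=\E[\tau_x]\,\Pl(P^*\le x).
\]
The steps have a density, so the maximiser is unique and this expression equals $1$ at $x=0$. A cycle has size $1$ with probability $1-2^{-1/2}$. Hence $\Pl(P_1>1)$ and $\Pl(P_1<-1)$ are bounded below by some $\varepsilon>0$ that does not depend on $m$. The expected numbers of descending ladder points in $[-x,0]$ and of ascending ladder points in $[0,x]$, the origin included, are then at most $(1+x)/\varepsilon$. By Wald's identity and by decomposition at the last ascending ladder point,
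\[
\E[\tau_x]\le\frac{1+x}{\varepsilon}\,\E[\tau_0],\qquad \Pl(P^*\le x)\le\frac{1+x}\varepsilon\,\Pl(P^*=0).
\]
So $\sum_j\Pl(P^*-P_j\le x)\le(1+x)^2/\varepsilon^2$, and \eqref{eq:near} is at most $K$. By Jensen's inequality, the last term in \eqref{eq:soft} has mean at most $K$.

\emph{The initial cycle.} Condition on the initial phase $(k,i)$. Then $\Omega_0$ is a sum of at most $2k+1$ independent increments of the form \eqref{eq:visit}. Its mean is $2a$, where $a$ is an integer in $[-1,k]$, and each value of $a$ occurs for at most two positions $i$. The second moment gives $\E[\Omega_0^-]\le K\sqrt k$. For $a\ge1$, the fourth moment gives
\[
\E[\Omega_0^-]\le\frac{\E[(\Omega_0-2a)^4]}{(2a)^3}\le \frac{Kk^2}{a^3}.
\]
Use the first bound for $a\le\sqrt k$ and the second otherwise. The sum over $i$ is at most $Kk$. Since $i$ is uniform given $k$, the unconditional mean of $\Omega_0^-$ is at most $K$. \qed

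\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:walk}(ii).}
Condition on $\nu_j=\nu\ge j$. Then $P=P_j$ is the sum of $\nu$ high and $\nu+j$ low increments, all independent. Let $a=-2j$, $\sigma^2$ and $\kappa$ be its first three cumulants, and let $\hat p$ be its characteristic function. Put $\hat p_0(u)=e^{iau-\sigma^2u^2/2}$ and $\Psi(\sigma)=\E[(a+\sigma B(1))^+]$.

We use the usual Edgeworth argument. Both $\sigma^2$ and the number of summands are of order $\nu$. For a small fixed $u_0>0$, Taylor's formula gives
\[
\big|\hat p(u)-\hat p_0(u)\big(1+\kappa(iu)^3/6\big)\big|\le K(\nu u^4+\nu^2u^6)\,e^{-\nu u^2/K},\qquad |u|\le u_0 .
\]
For $|u|>u_0$ the left side is at most $Ke^{-\nu/K}$, because the four laws in \eqref{eq:visit} have densities. From $|y|=\pi^{-1}\int(1-\cos uy)\,u^{-2}du$ and the equality of the means, we get
\begin{equation}\label{eq:edge}
\E[P^+]-\Psi(\sigma)=\frac1{2\pi}\int_{-\infty}^{\infty}\frac{\hat p_0(u)-\hat p(u)}{u^2}\,du=\frac{\kappa}{6\sigma^2}\,h\Big(\frac{2j}\sigma\Big)+O(\nu^{-1/2}).
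\end{equation}
Here we used $(2\pi)^{-1}\int iu\,\hat p_0(u)\,du=-a\sigma^{-3}\varphi(a/\sigma)$.

It remains to compare the cumulants in the two models. We have
\[
\alpha_\pm=\mp\tfrac12\theta-\lambda_\pm b\,\theta^2+O(\theta^3),\qquad w:=1-1/M(\theta)=\theta+O(\theta^2).
\]
By \eqref{eq:visit}, the sum of one high and one low MMPP increment has variance $v=16b+8$. The cumulant generating function of an MTCP increment exceeds that of the MMPP increment by
\[
-\log\Big(1-\frac{4\alpha_\pm w}{1+4\alpha_\pm}\Big)=4\alpha_\pm w-16\alpha_\pm^2w+O(\theta^4).
\]
For a low increment this is $2\theta^2+O(\theta^3)$. For a high and a low increment together it is $-(8b+8)\theta^3+O(\theta^4)$. Hence
\[
\tilde\sigma^2,\bar\sigma^2\in[v\nu,\ v\nu+Kj],\qquad \bar\sigma^2-\tilde\sigma^2=4j,\qquad
\frac{\bar\kappa}{6\bar\sigma^2}-\frac{\tilde\kappa}{6\tilde\sigma^2}=-\frac{8b+8}{v}+O\Big(\frac j\nu\Big).
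\]
Since $\Psi'(\sigma)=\varphi(2j/\sigma)$, the mean value theorem in the variable $\sigma^2$ gives $\Psi(\bar\sigma)-\Psi(\tilde\sigma)=h(2j/\sigma_*)$ for some $\sigma_*\in[\tilde\sigma,\bar\sigma]$.

Put $x=2j/\sqrt{v\nu}$, so that $j/\nu\le Kx\nu^{-1/2}$. The functions $y\,h(y)$ and $y^2h'(y)$ are bounded. Therefore $(j/\nu)h(x)=O(\nu^{-1/2})$, and $h(2j/\sigma)=h(x)+O(\nu^{-1/2})$ for every $\sigma\in[\tilde\sigma,\bar\sigma]$. Subtracting the two instances of \eqref{eq:edge}, we obtain
\[
\E[\bar P^+]-\E[\tilde P^+]=\Big(1-\frac{8b+8}{v}\Big)h(x)+O(\nu^{-1/2})=\frac b{2b+1}\,h(x)+O(\nu^{-1/2}).
\]
Averaging over $\nu_j\ge j$ completes the proof. \qed

\end{document}
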